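# A sharp bound on the number of affine scaling gradient steps for simple bounded quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yuan derived their affine scaling matrix by requiring that one scaled gradient step solve a linear program with simple bounds. We determine how far this principle extends to strictly convex quadratic programs with $n$ variables and condition number at most $\kappa\ge2$. Every step must decrease the objective function, but its positive diagonal scaling may be chosen with full knowledge of the problem. Suppose that the interior starting point has no zero gradient component and that the optimal active set is already determined on its level set. We prove that the worst-case number of steps needed to reach the exact solution is $\Theta(\min\{n,\log\kappa\})$. The lower bound comes from an explicit Cauchy matrix and holds on an open set of starting points. The upper bound is an existence result, based on block elimination with nearly diagonal pivots. Without the assumption on the active set, $n$ steps can be necessary for every $\kappa>1$.

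**Keywords:** bound constrained optimization; affine scaling; Cauchy point; finite termination; lower bound

## 1. Introduction

This paper concerns the bound constrained quadratic program

$$\min_{x\in\mathbb R^n}\ f(x)=c^Tx+\tfrac12x^THx\qquad\text{s.t.}\quad l\le x\le u, \tag{1}$$

where $H$ is symmetric positive definite and $l<u$. Infinite bounds are allowed. We denote the solution by $x^*$ and the gradient by $g(x)$.

Affine scaling methods go back to Dikin [7] and have been developed for simple bounds by many authors [6,9,17]. They are built on the direction $-D^2g(x)$, where $D$ is a positive diagonal matrix. Some methods search along this direction, while trust region methods use it to define the Cauchy point on which their convergence theory rests.

Wang and Yuan [17] obtained their matrix $D$ by working backwards from the solution. For the problem $\min\{c^Tx:x\ge0\}$ with $c>0$, they asked which scaling makes a single step along $-D^2g$ end at $x^*$. They use the answer for the variables predicted to be active, and the identity for the others. Near an interior solution, their Cauchy step is therefore a steepest descent step. We ask what the same principle could achieve if it were applied to all variables of (1): how many steps are needed when every scaling is the best possible one?

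Several related facts are known for unconstrained quadratics. Scalar steplengths give termination in $n$ steps [12], and relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps [19]. The best fixed diagonal scaling [16], and adaptive methods that compete with it [10], replace $\kappa$ by the optimally scaled condition number, on which their bounds still depend polynomially. One step is enough if the coordinate steplengths may be negative [18], but this is impossible with a matrix $D^2$.

The usual lower bounds do not answer our question. Oracle bounds do not apply to a scaling that knows $H$ and $x^*$. The tridiagonal example in [15] does apply to every diagonal scaling, but it relies on a starting gradient with zero components.

We show that, under the two assumptions stated in Section 2, the worst-case number of descent steps needed to reach $x^*$ lies between

$$\tfrac1{48}\min\{n,\log_2\kappa\}\quad\text{and}\quad\min\{n,C\log_2\kappa\}\qquad(\kappa\ge2).$$

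The constant $C$ depends only on the fraction of the Cauchy decrease that is demanded. Thus no diagonal scaling extends the one-step property of [17] to termination in a bounded number of steps. On the other hand, the obstruction is only logarithmic in $\kappa$, whatever the dimension. To our knowledge, both logarithmic bounds are new. They concern steps along the scaled gradient, and do not restrict steps that minimize a quadratic model over the whole trust region.

Section 2 defines the steps. The lower bounds are proved in Section 3 and the matching upper bound in Section 4. Section 5 contains some final remarks.

**Notation.** Superscripts number the iterates, and subscripts select components or blocks. The symbol $\circ$ is the Hadamard product, $\mathbf 1$ is the vector of ones, and vector inequalities are componentwise. We write $\|\cdot\|$ for the 2-norm, $\|x\|_H^2=x^THx$, and $\preceq$ for the semidefinite order.

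## 2. The scaled steps

Let $\mathcal F=\{x:l\le x\le u\}$ and $\mathcal F^\circ=\{x:l<x<u\}$. A step from $x$ to $y$ is *sign consistent* if

$$(x-y)\circ g(x)\ge0, \tag{2}$$

and *strict* if all these inequalities are strict. Every step along $-D^2g(x)$ from a feasible point is sign consistent, and remains so after truncation or projection onto $\mathcal F$.

Conversely, let $x\to y$ be a strict step between feasible points, and let $\Delta>0$ be any trust region radius. Put

$$D_{ii}^2=\frac{g(x)^T(x-y)}{\Delta^2}\cdot\frac{x_i-y_i}{g_i(x)}.$$

This is formula (11)–(12) of [17] with $y$ as the target. The vector $y-x$ is a positive multiple of $-D^2g(x)$, and $\|D^{-1}(y-x)\|=\Delta$. With the exact Hessian, the Cauchy point for this scaling is therefore the minimizer of $f$ on the segment $[x,y]$.

Fix $\beta\in(0,1)$. We call the step *efficient* if

$$f(x)-f(y)>\beta\max_{z\in[x,y]}\,(f(x)-f(z)). \tag{3}$$

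This is the strict form of the sufficient decrease condition (18) of [17]. It is an open condition on $(x,y)$ and implies $f(y)<f(x)$. It holds whenever $y\ne x$ minimizes $f$ on $[x,y]$.

An *affine scaling path* of length $N$ is a sequence $x^0,\dots,x^N=x^*$ such that $x^k\in\mathcal F^\circ$ for $k<N$ and every step is strict and efficient. As in the linear example of [17], the last point may lie on the boundary.

Let $\mathcal L=\{x\in\mathcal F:f(x)\le f(x^0)\}$, and let $\mathcal A$ be the set of indices for which $x^*$ is at a bound. The upper bound uses two assumptions.

**(AS.1)** $x^0\in\mathcal F^\circ$, and no component of $g(x^0)$ is zero.

**(AS.2)** Every $x\in\mathcal L$ satisfies $g_i(x)\ne0$ for $i\in\mathcal A$, and $l_i<x_i<u_i$ for $i\notin\mathcal A$.

The first holds for almost every interior point. The second holds if there are no finite bounds. It also holds if $x^*$ is strictly complementary and $x^0$ is close enough to $x^*$.

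## 3. Lower bounds

Let $0<\rho\le1/8$, and define

$$t_i=\rho\Big(1+\frac in\Big),\qquad H_{ij}=\frac1{1-t_it_j},\qquad c_i=\frac1{t_i},\qquad i,j=1,\dots,n. \tag{4}$$

The box may be any box containing $-H^{-1}c$, so that $g(x^*)=0$. Cauchy matrices such as $H$ are well known to be ill conditioned [1]. What matters here is that the sign pattern of the gradient is controlled by an analytic function.

We use the inner product of the Hardy space [8]. For functions that are analytic near the closed unit disc and have real Taylor coefficients, let $\langle F,G\rangle$ be the sum of the products of corresponding coefficients. Then $\|F\|^2$ is the mean of $|F|^2$ on the unit circle. For $0<t<1$, put

$$k_t(z)=\frac1{1-tz},\qquad b_t(z)=\frac{z-t}{1-tz}.$$

We have $\langle F,k_t\rangle=F(t)$ and $\|k_t\|^2=1/(1-t^2)$. Since $|b_t|=1$ on the circle, multiplication by $b_t$ preserves the norm.

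For $x\in\mathbb R^n$, define

$$K_x=\sum_jx_jk_{t_j},\qquad F_x(z)=1+zK_x(z).$$

Direct calculation gives

$$\|K_x\|^2=x^THx,\quad \|F_x\|^2=1+x^THx,\quad \|F_x-F_y\|=\|K_{x-y}\|,\quad g_i(x)=\frac{F_x(t_i)}{t_i}. \tag{5}$$

**Lemma 3.1** *The matrix $H$ in (4) is positive definite, and $\|F_{x^*}\|\ge(2\rho)^{-n}$. If $\rho=1/8$, the condition number of $H$ is at most $2^{12n}$.*

*Proof* Let $B_i=\prod_{j\ne i}b_{t_j}$. Then $|x_iB_i(t_i)|=|\langle B_i,K_x\rangle|\le\|K_x\|$. Using $(n-1)!\ge(n/e)^{n-1}$, we also have

$$|B_i(t_i)|\ge\prod_{j\ne i}|t_i-t_j|=\Big(\frac\rho n\Big)^{n-1}(i-1)!\,(n-i)!\ge\Big(\frac\rho{2e}\Big)^{n-1}.$$

Hence $\|x\|^2\le n(2e/\rho)^{2n-2}x^THx$, and $H$ is positive definite. Since $\operatorname{tr}H\le2n$, the condition number for $\rho=1/8$ is at most $2n^2\,44^{2n-2}\le2^{12n}$.

By (5), $F_{x^*}$ vanishes at every $t_i$. Thus $G=F_{x^*}/\prod_ib_{t_i}$ is analytic, and

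$$\|F_{x^*}\|=\|G\|\ge|G(0)|=\prod_it_i^{-1}\ge(2\rho)^{-n}.\qquad\blacksquare$$

The next lemma bounds the slope of $f$ along all scaled gradient directions at once.

**Lemma 3.2** *For problem (4), if $d\circ g(x)\ge0$, then*

$$g(x)^Td\le\frac{1.1}\rho\,\|F_x\|\,\|d\|_H.$$

*Proof* Since $F_x(0)=1$, the function $F_x$ has finitely many zeros in $[\rho,2\rho]$. Let $B=\pm\prod b_t$, where the product runs over these zeros with multiplicity. Then $G=F_x/B$ is analytic, has no zero in $[\rho,2\rho]$, and satisfies $\|G\|=\|F_x\|$. Choose the sign so that $G>0$ on this interval.

By (5), $d_ig_i(x)=d_iB(t_i)G(t_i)/t_i$. Hence $d_iB(t_i)\ge0$ for all $i$, and

$$g(x)^Td\le\max_i\frac{G(t_i)}{t_i}\sum_jd_jB(t_j)\le\frac{\|G\|}{\rho\sqrt{1-4\rho^2}}\,\langle B,K_d\rangle.$$

The result follows from $\|B\|=1$, $\|K_d\|=\|d\|_H$ and $\rho\le1/8$. ∎

We now obtain the main lower bound. It also covers nonmonotone methods that stay in the initial level set, such as that of [9].

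**Theorem 3.1** *Consider problem (4), and let $\|x^0\|_H\le1$. Suppose that all steps $x^k\to x^{k+1}$ are sign consistent and that $f(x^k)\le f(x^0)+1$ for all $k$. Then*

$$\frac{f(x^0)-f(x^k)}{f(x^0)-f(x^*)}\le8\Big(\frac3\rho\Big)^{2k}(2\rho)^{2n}. \tag{6}$$

*In particular:*

*(a) if $\rho=1/8$, this ratio is at most $8\cdot3^{-n}$ for all $k\le n/4$;*

*(b) if $\rho=8^{-n}$, then $x^k\ne x^*$ for all $k<n$.*

*Proof* Put $\Lambda=1.1/\rho$ and

$$\Gamma_k=f(x^0)+1-f(x^k)\ge0,\qquad m_k=\max\{\|F_{x^k}\|,\sqrt{2\Gamma_k}\}.$$

Then $m_0=\sqrt2$. With $d=x^k-x^{k+1}$, Lemma 3.2 gives

$$2\Gamma_{k+1}=2\Gamma_k+2g(x^k)^Td-\|d\|_H^2\le m_k^2+2\Lambda m_k\|d\|_H-\|d\|_H^2.$$

Therefore

$$2\Gamma_{k+1}+(\|d\|_H-\Lambda m_k)^2\le(1+\Lambda^2)m_k^2.$$

Both terms on the left are nonnegative. Hence $\sqrt{2\Gamma_{k+1}}\le(\Lambda+1)m_k$ and $\|d\|_H\le(2\Lambda+1)m_k$. By (5) and the triangle inequality,

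$$m_{k+1}\le(2\Lambda+2)m_k\le(3/\rho)\,m_k.$$

It follows that $f(x^0)-f(x^k)\le m_k^2/2\le(3/\rho)^{2k}$. On the other hand, Lemma 3.1 and $(2\rho)^{-n}\ge4$ imply

$$f(x^0)-f(x^*)=\tfrac12\|F_{x^*}-F_{x^0}\|^2\ge\tfrac12\big((2\rho)^{-n}-\sqrt2\big)^2\ge\tfrac18(2\rho)^{-2n}.$$

This proves (6). Its right-hand side is at most $8(\sqrt{24}/16)^n\le8\cdot3^{-n}$ in case (a), and at most $\frac89(36/64)^n<1$ in case (b). ∎

If the level set touches bounds that are inactive at $x^*$, there is a second obstruction, which does not need ill conditioning. The following example adapts the tridiagonal function of [15]. The bounds make it valid on an open set of starting points.

**Theorem 3.2** *For every $n$ and every $\kappa>1$, there is a problem (1) with condition number at most $\kappa$, and a nonempty open set of interior starting points, from which at least $n$ feasible sign consistent steps are needed to reach $x^*$.*

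*Proof* Let the constraints be $x\ge0$. Let $H$ be tridiagonal, with diagonal entries $1$ and neighbouring entries $-\tau$, where $0<\tau<1/2$ and $(1+2\tau)/(1-2\tau)\le\kappa$. The Neumann series shows that $H^{-1}e_1>0$, where $e_1$ is the first coordinate vector. Take $c=\delta\mathbf 1-e_1$, with $\delta>0$ so small that $x^*=-H^{-1}c>\delta\mathbf 1$.

Let $0<x^0<\delta\mathbf 1$. We claim that $x_i^k<\delta$ whenever $i>k$. If this holds for some $k$, then for $i>k+1$ we have $g_i(x^k)\ge\delta-2\tau\delta>0$. By (2), these components cannot increase in the next step. The claim follows by induction, and so $x^k\neq x^*$ for $k<n$. ∎

## 4. Finite termination properties

We now show that the logarithmic lower bound is sharp under (AS.1) and (AS.2). The idea is that a block of variables with a nearly diagonal reduced Hessian can be eliminated in two steps. We first find suitable blocks and then construct the steps.

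Fix $\theta\in(0,1/2]$ with $3\theta^2<1-\beta$. A positive definite matrix $S$ is *nearly diagonal* if

$$(1-\theta)W\preceq S\preceq(1+\theta)W$$

for some positive diagonal $W$. This property is preserved by diagonal congruence, and by inversion (use $W^{-1}/(1-\theta^2)$). It implies that $S$ is bounded above by three times its diagonal part.

For an index set $J$, possibly empty, let $S/J=S-S_{\cdot J}S_{JJ}^{-1}S_{J\cdot}$. The rows and columns in $J$ vanish. When convenient, we identify $S/J$ with its remaining block, the Schur complement, whose eigenvalues lie between the extreme eigenvalues of $S$. If $S_{JJ}$ is nearly diagonal, then

$$y^T(S/J)y\le y^TSy-\frac13\sum_{j\in J}\frac{(Sy)_j^2}{S_{jj}}\quad\text{for all }y. \tag{7}$$

We use two results of Marcus, Spielman and Srivastava [14], in the form given in [3, Section 2].

**(P.1)** If $\sum_i w_iw_i^T\preceq I$ and $\|w_i\|^2\le\delta$ for all $i$, then for every positive integer $M$ the indices can be split into $M$ classes, on each of which $\|\sum w_iw_i^T\|\le(M^{-1/2}+\delta^{1/2})^2$.

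**(P.2)** For every $\varepsilon>0$ there is an integer $r(\varepsilon)$ with the following property. The indices of any symmetric matrix $A$ with zero diagonal can be split into $r(\varepsilon)$ classes $J$, each satisfying $\|A_{JJ}\|\le\varepsilon\|A\|$.

The first lemma is a weighted version of a known consequence of these results; see [4].

**Lemma 4.1** *There is $\gamma=\gamma(\theta)\in(0,1]$ with the following property. Let $h_j$ be linearly independent vectors with Gram matrix $S$. Let $p_j,q_j\ge0$, and suppose that $\sum_jq_jh_jh_j^T\preceq I$. Then there is a set $J$ such that $S_{JJ}$ is nearly diagonal and*

$$\sum_{j\in J}\frac{p_j}{S_{jj}}\ge\gamma\sum_jp_jq_j.$$

*Proof* Take $\lfloor Mq_jS_{jj}\rfloor$ copies of $h_j/\|h_j\|$, with $M$ so large that this number is at least $Mq_jS_{jj}/2$ for each $j$. Apply (P.1) to these vectors divided by $\sqrt M$. This splits the copies into $M$ classes whose Gram matrices have unit diagonal and norm at most $4$.

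Apply (P.2), with $r=r(\theta/3)$, to each of these Gram matrices minus $I$. We obtain $Mr$ classes whose Gram matrices are within $\theta$ of $I$. Since $\theta<1$, no class contains two copies of the same vector. Give each copy of the $j$th vector the score $p_j/S_{jj}$. The total score is at least $(M/2)\sum_jp_jq_j$, so some class satisfies the assertion with $\gamma=1/(2r)$. ∎

The next estimate follows from the standard symmetrization and contraction argument [13].

**Lemma 4.2** *Let $\xi_j\ge0$ be independent, finitely valued random variables with mean $1$. Let $\varphi_j:\mathbb R\to\mathbb R$ have Lipschitz constant $L_j$, let $b_j$ be vectors, and let $\lambda>0$. Then*

$$\mathbb E\sup_y\Big\{\sum_j(\xi_j-1)\varphi_j(b_j^Ty)-\lambda\|y\|^2\Big\}\le\frac1\lambda\sum_jL_j^2\|b_j\|^2\,\mathbb E\xi_j^2.$$

*Proof* By Jensen's inequality, we may replace each $1$ by an independent copy $\xi_j'$ of $\xi_j$. The differences $\xi_j-\xi_j'$ are symmetric, so they may be multiplied by independent random signs $\epsilon_j$. Splitting the supremum then gives the upper bound

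$$\mathbb E\sup_y\Big\{2\sum_j\epsilon_j\xi_j\varphi_j(b_j^Ty)-\lambda\|y\|^2\Big\}.$$

For any function $\psi$, any $L$-Lipschitz $\varphi$ and one random sign $\epsilon$,

$$\mathbb E\sup_y\{\psi(y)+\epsilon\varphi(b^Ty)\}\le\tfrac12\sup_{y,y'}\{\psi(y)+\psi(y')+L|b^T(y-y')|\}=\mathbb E\sup_y\{\psi(y)+\epsilon Lb^Ty\}.$$

We may thus replace $\varphi_j(t)$ by $L_jt$, one index at a time. The supremum becomes $\lambda^{-1}\|\sum_j\epsilon_j\xi_jL_jb_j\|^2$, whose mean is the stated bound. ∎

Given weights $\omega_i>0$, we measure the progress of the elimination by

$$\Phi(S)=\min_v\Big\{\sum_i\omega_iS_{ii}v_i:\ S\preceq\operatorname{Diag}(v)\Big\}.$$

A single nearly diagonal pivot block always reduces $\Phi$ by a fixed factor, either through the entries $S_{ii}$ or through the majorant $v$. The proof samples indices and then extracts a good subset, an idea due to Bourgain and Tzafriri [2]. Sampling in proportion to the diagonal is also used in randomly pivoted Cholesky [5], and elimination of nearly diagonal blocks is used for Laplacians in [11].

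**Lemma 4.3** *There is $\alpha=\alpha(\theta)\in(0,1)$ such that, for every positive definite $S$ and all positive weights, there is a set $J$ for which $S_{JJ}$ is nearly diagonal and*

$$\Phi(S/J)\le(1-\alpha)\Phi(S).$$

*Proof* Let $v$ attain $\Phi(S)$, and put $V=\operatorname{Diag}(v)$. Replacing $S$ by $V^{-1/2}SV^{-1/2}$ and $\omega_i$ by $\omega_iv_i^2$ changes neither $\Phi(S)$ nor $\Phi(S/J)$. After multiplying the weights by a constant, we may therefore assume that

$$S\preceq I,\qquad \Phi(S)=\sum_ip_i=1,\quad\text{where }p_i=\omega_iS_{ii}.$$

Let $h_j$ be the columns of $S^{1/2}$, so that $\sum_jh_jh_j^T\preceq I$. Set

$$\eta=\frac\gamma{160},\qquad\alpha=\frac{\gamma\eta^4}3,\qquad\ell=\sum_i\omega_i(S^2)_{ii}.$$

*Case 1: $\ell\ge\eta^4$.* Apply Lemma 4.1 with $q_j=1$ and with $\sum_i\omega_iS_{ij}^2$ in place of $p_j$. These numbers have sum $\ell$. Since $S/J\preceq I$, inequality (7) for the coordinate vectors gives

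$$\Phi(S/J)\le\sum_i\omega_i(S/J)_{ii}\le1-\frac13\sum_{j\in J}\frac{\sum_i\omega_iS_{ij}^2}{S_{jj}}\le1-\frac{\gamma\ell}3\le1-\alpha.$$

*Case 2: $\ell<\eta^4$.* Let the random set $\Omega$ contain each $j$ independently with probability $S_{jj}$. Put $\xi_j=1/S_{jj}$ for $j\in\Omega$, and $\xi_j=0$ otherwise. Then $\mathbb E\xi_j=1$ and $\mathbb E\xi_j^2=1/S_{jj}$. Define

$$T=\max_{q\ge0}\Big\{\sum_{j\in\Omega}p_jq_j:\sum_{j\in\Omega}q_jh_jh_j^T\preceq I\Big\}=\min_{X\succeq0}\{\operatorname{tr}X:\ h_j^TXh_j\ge p_j,\ j\in\Omega\}.$$

The equality is semidefinite programming duality, both problems being strictly feasible.

We first show that $\mathbb ET\ge1/16$. By Lemma 4.2, the variable

$$Z_1=\sup_y\Big\{\sum_j(\xi_j-1)\sqrt{p_j}\,|h_j^Ty|-4\|y\|^2\Big\}$$

has mean at most $1/4$. The Cauchy–Schwarz inequality gives $\sum_j\sqrt{p_j}|h_j^Ty|\le\|y\|$, and so

$$\sum_j\xi_j\sqrt{p_j}\,|h_j^Ty|\le\|y\|+4\|y\|^2+Z_1\quad\text{for all }y.$$

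For fixed $\Omega$, average this inequality over a centred Gaussian vector $y$ whose covariance is an optimal $X$. A standard normal variable has mean absolute value greater than $0.79$, so

$$0.79\sum_j\xi_jp_j\le\sqrt T+4T+Z_1.$$

Taking expectations yields $0.54\le\sqrt{\mathbb ET}+4\,\mathbb ET$, and hence $\mathbb ET\ge1/16$.

Next, let $\chi_j(t)=\max\{p_j-\sqrt{p_j}\,|t|/\eta,\,0\}$. This function has Lipschitz constant $\sqrt{p_j}/\eta$ and satisfies

$$t^2\ge\eta^2(p_j-2\chi_j(t)). \tag{8}$$

Indeed, (8) is immediate if $|t|\ge\eta\sqrt{p_j}$, and otherwise it reads $(|t|-\eta\sqrt{p_j})^2\ge0$. By Lemma 4.2, the variable

$$Z_2=\sup_y\Big\{\sum_j(\xi_j-1)\chi_j((Sy)_j)-\eta\|y\|^2\Big\}$$

has mean at most $\ell/\eta^3\le\eta$. Since $\gamma\,\mathbb ET\ge10\eta$, we can fix an outcome $\Omega$ with $\gamma T-2Z_2\ge8\eta$. Lemma 4.1 then gives $J\subseteq\Omega$ such that $S_{JJ}$ is nearly diagonal and

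$$\sum_{j\in J}\xi_jp_j\ge\gamma T\ge8\eta+2Z_2. \tag{9}$$

It remains to estimate $\Phi(S/J)$. Because $\omega_i(S/J)_{ii}\le p_i$, duality gives

$$\Phi(S/J)\le\min\{p^Tv:S/J\preceq\operatorname{Diag}(v)\}=\max\{\operatorname{tr}((S/J)Y):Y\succeq0,\ Y_{ii}=p_i\text{ for all }i\}.$$

Let $Y$ attain the maximum. If $\operatorname{tr}(SY)\le1-\eta^4$, the assertion follows from $S/J\preceq S$.

Otherwise, let $\mathbb E_y$ denote the average over a centred Gaussian vector $y$ with covariance $Y$. Then $\mathbb E_y\|y\|^2=1$. Since $(I-S)^2\preceq I-S$, we have $\mathbb E_y\|y-Sy\|\le\eta^2$. Moreover,

$$\mathbb E_y\chi_j(y_j)\le p_j\Pr(|y_j|<\eta\sqrt{p_j})\le\eta p_j.$$

The Lipschitz property and the Cauchy–Schwarz inequality now give

$$\mathbb E_y\sum_j\chi_j((Sy)_j)\le\eta+\eta^{-1}\mathbb E_y\|y-Sy\|\le2\eta.$$

By the definition of $Z_2$, it follows that $\mathbb E_y\sum_j\xi_j\chi_j((Sy)_j)\le3\eta+Z_2$. Combining this with (8) and (9), we obtain

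$$\mathbb E_y\sum_{j\in J}\frac{(Sy)_j^2}{S_{jj}}\ge\eta^2\big(8\eta+2Z_2-2(3\eta+Z_2)\big)=2\eta^3.$$

Finally, (7) gives $\Phi(S/J)\le\mathbb E_y\,y^T(S/J)y\le1-2\eta^3/3\le1-\alpha$. ∎

If $I\preceq S\preceq\kappa I$, then $\sum_i\omega_i\le\Phi(S)\le\kappa^2\sum_i\omega_i$. The same holds for each Schur complement, with the sums taken over its indices. Thus $m$ successive applications of Lemma 4.3 give at most $m$ nearly diagonal pivot blocks, after which the set $U$ of remaining indices satisfies

$$\sum_{i\in U}\omega_i\le\kappa^2(1-\alpha)^m\sum_i\omega_i. \tag{10}$$

We now turn eliminations into steps. The bounds are ignored in the next three lemmas, and zero steps are always omitted from a sequence.

**Lemma 4.4** *Let $E,J,R$ partition the indices, and put $S=(H/E)_{JJ}$. Suppose that*

$$g_E(x)=0,\qquad g_{E\cup J}(z)=0,\qquad(x-z)_R\circ g_R(x)\ge0.$$

*Then there is a point $y$ such that $x\to y$ and $y\to z$ are sign consistent, the second step is efficient unless $y=z$, and*

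$$\|y-z\|_H\le\|S\|^{1/2}\|(x-z)_J\|. \tag{11}$$

*If, in addition, $x_R=z_R$, $x\ne z$ and $S$ is nearly diagonal, then the first step is also efficient.*

*Proof* For $j\in J$, choose $\sigma_j=\pm1$ with $\sigma_jg_j(x)\ge0$, and put $s=(x-z)_J$. Let $y$ minimize $f$ subject to

$$y_R=z_R,\qquad\sigma_j(y_j-z_j)\le\min\{\sigma_js_j,0\}\quad(j\in J).$$

The constraints and the hypotheses make $x\to y$ sign consistent. The optimality conditions give $g_E(y)=0$ and $\sigma_jg_j(y)\le0$ for $j\in J$. Hence $y\to z$ is sign consistent too.

On the affine set where the $R$-components equal $z_R$, we have $f=f(z)+\frac12\|\cdot-z\|_H^2$. So the second step is efficient unless it is zero.

Let $w_j=s_j$ if $\sigma_js_j<0$, and $w_j=0$ otherwise. Compare $y$ with the point of this affine set whose $J$-part is $z_J+w$ and whose $E$-part is optimal. That point satisfies the constraints, so

$$\|y-z\|_H^2\le w^TSw.$$

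This implies (11).

Under the additional hypotheses, $g_J(x)=Ss$ and $\|x-z\|_H^2=s^TSs$. After a positive diagonal change of variables, we may assume that $\|S-I\|\le\theta$. If $w_j\ne0$, then $\sigma_js_j<0\le\sigma_j(Ss)_j$, so $|w_j|\le|(Ss-s)_j|$. Therefore $\|w\|\le\theta\|s\|$, and

$$\|y-z\|_H^2\le(1+\theta)\theta^2\|s\|^2\le3\theta^2\|x-z\|_H^2.$$

Thus $f(x)-f(y)\ge(1-3\theta^2)(f(x)-f(z))$. Since $f\ge f(z)$ on $[x,y]$ and $1-3\theta^2>\beta$, condition (3) holds. ∎

Equal weights in (10) would now give termination in $O(\log(2n\kappa))$ steps. To remove the dependence on $n$, we keep one block in reserve. A decrease in that block compensates for eliminating all of $U$ at once.

**Lemma 4.5** *Let $H$ have condition number at most $\kappa$. From any point, the unconstrained minimizer can be reached by at most $C_0\log(2\kappa)$ sign consistent, efficient steps, where $C_0$ depends only on $\beta$.*

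*Proof* We may assume that $f(x)=\frac12x^THx$, that $I\preceq H\preceq\kappa I$, and that the starting point $x$ has $\|x\|=1$.

Apply Lemma 4.1 to the columns of $H^{-1/2}$, with $q_j=1$ and $p_j=x_j^2(H^{-1})_{jj}$. We obtain a set $R$ such that $(H^{-1})_{RR}$ is nearly diagonal and $\|x_R\|^2\ge\gamma/\kappa$. Let $Q$ be its complement. Then $H/Q=((H^{-1})_{RR})^{-1}$ is nearly diagonal. By Lemma 4.4, two steps lead from any point with $g_Q=0$ to the origin. It suffices to reach such a point.

Let $Pv$ be the minimizer of $f$ among the points whose $R$-part is $v$. The map $P$ is linear, $g_Q(Pv)=0$, and $\|Pv\|_H\le\sqrt\kappa\|v\|$. Put

$$a=Px_R,\qquad d=Pg_R(a)/\kappa.$$

Then $\|d\|_H^2\le\|g(a)\|^2/\kappa=g(a)^Td$. Hence $f$ decreases along $[a,a-d]$. Since $\|g(a)\|\ge\|a\|\ge\|x_R\|$, the total decrease is

$$\Gamma=f(a)-f(a-d)\ge\frac{\|g(a)\|^2}{2\kappa}\ge\frac\gamma{2\kappa^2}. \tag{12}$$

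The vectors $a$ and $x-a$ are $H$-orthogonal, and $\|d\|_H\le\|a\|_H$. So each of $a$, $x-a$ and $d$ has $H$-norm at most $\|x\|_H\le\sqrt\kappa$.

Set $\varepsilon=(1-\beta)\gamma/(100\kappa^4)$. Apply (10) to $H_{QQ}$ with the weights

$$\omega_i=(x_i-a_i)^2+d_i^2+1/n,$$

whose sum is at most $3\kappa$. Take the least $m$ with $3\kappa^3(1-\alpha)^m\le\varepsilon^2$, so that $m=O(\log(2\kappa))$. The remaining set $U\subseteq Q$ satisfies

$$\|(x-a)_U\|\le\varepsilon,\qquad\|d_U\|\le\varepsilon.$$

Let $E=Q\setminus U$. Apply the last part of Lemma 4.4 to each pivot block in turn. Each time, the target is the minimizer over that block and the earlier ones, with all other variables fixed. In at most $2m$ steps we reach a point $x'$ that satisfies $g_E(x')=0$ and agrees with $x$ outside $E$. Since also $g_E(a)=0$ and $H/E\preceq\kappa I$,

$$\|x'-a\|_H\le\sqrt\kappa\,\varepsilon,\qquad\|g(x')-g(a)\|\le\kappa\varepsilon.$$

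Now put $z=a-Pg_R(x')/\kappa$. Then $g_Q(z)=0$ and $(x'-z)_R=g_R(x')/\kappa$. Furthermore,

$$\|z-(a-d)\|_H\le\sqrt\kappa\,\varepsilon,\qquad\|(x'-z)_U\|\le2\varepsilon+\sqrt\kappa\,\varepsilon\le3\sqrt\kappa\,\varepsilon.$$

Lemma 4.4, with $J=U$, gives sign consistent steps $x'\to y\to z$ with $\|y-z\|_H\le3\kappa\varepsilon$. Only the efficiency of $x'\to y$ remains to be checked.

Corresponding points of $[x',y]$ and $[a,a-d]$ are within $4\kappa\varepsilon$ in the $H$-norm. Points of the second segment have $H$-norm at most $\sqrt\kappa$. The corresponding values of $f$ therefore differ by at most

$$4\kappa^{3/2}\varepsilon+8\kappa^2\varepsilon^2\le12\kappa^2\varepsilon=:\delta.$$

Hence $f(x')-f(y)\ge\Gamma-2\delta$, while the maximum in (3) is at most $\Gamma+2\delta$. By (12) and the choice of $\varepsilon$, we have $4\delta<(1-\beta)\Gamma$, so (3) holds. In total we have used at most $2m+4$ steps. ∎

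The steps constructed so far may move variables whose gradient component is zero. The next lemma allows us to replace them by strict steps.

**Lemma 4.6** *Suppose that the step from $x$ to $y$ is sign consistent, and that $y^\nu$ tends to $y$ as $\nu\to\infty$. Then there are points $x^\nu$ tending to $x$ such that each step from $x^\nu$ to $y^\nu$ is strict.*

*Proof* Choose $\sigma\in\{-1,1\}^n$ with $\sigma\circ g(x)\ge0$ and $\sigma\circ(x-y)\ge0$. Let $x^\nu$ be the projection, in the $H$-norm, of $x+H^{-1}\sigma/\nu$ onto

$$\{w:\sigma\circ(w-y^\nu)\ge\mathbf 1/\nu\}.$$

This set contains $x+y^\nu-y+\sigma/\nu$, so $x^\nu$ tends to $x$. The optimality conditions give $\sigma\circ H(x^\nu-x)\ge\mathbf 1/\nu$. Thus both $\sigma\circ g(x^\nu)$ and $\sigma\circ(x^\nu-y^\nu)$ are positive. ∎

We can now return to the problem with bounds.

**Theorem 4.1** *Suppose that (AS.1) and (AS.2) hold and that $H$ has condition number at most $\kappa\ge2$. Then there is an affine scaling path from $x^0$ to $x^*$ of length at most $\min\{n,C\log_2\kappa\}$, where $C$ depends only on $\beta$.*

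*Proof* Let $\mathcal V=\{x:x_{\mathcal A}=x^*_{\mathcal A}\}$. The point $x^*$ minimizes $f$ on $\mathcal V$. The set $\{x\in\mathcal V:f(x)\le f(x^0)\}$ is convex and contains $x^*$. If it contained an infeasible point, it would contain a point of $\mathcal L$ at a bound with index outside $\mathcal A$, contrary to (AS.2). So this set lies in $\mathcal L$.

For $i\in\mathcal A$, the sign of $g_i$ is constant on the convex set $\mathcal L$. By optimality, it is positive if $x_i^*=l_i$ and negative if $x_i^*=u_i$.

We first take a strict, efficient step to a point $x^1\in\mathcal V$.

*Case 1: $\mathcal A=\emptyset$.* Take $x^1=x^0-g(x^0)/\lambda_{\max}(H)$.

*Case 2: $\mathcal A\ne\emptyset$.* Take $x_i^1=x_i^*$ for $i\in\mathcal A$, and $x_i^1=x_i^0-\tau g_i(x^0)$ otherwise. For $\tau=0$, the derivative of $f$ along the step is negative as long as the segment stays in $\mathcal L$. The segment therefore never leaves $\mathcal L$, and the step is efficient. For small $\tau>0$ it remains efficient, and it is strict by (AS.1).

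By Lemma 4.5, applied on $\mathcal V$, at most $C_0\log(2\kappa)$ sign consistent, efficient steps lead from $x^1$ to $x^*$. Alternatively, as in [12], we may take gradient steps on $\mathcal V$ with steplengths $1/\lambda$, where $\lambda$ runs through the eigenvalues of the restricted Hessian in decreasing order. Each step removes one eigencomponent and does not pass the line minimizer, so it is efficient. At most $n-1$ such steps are needed: in Case 1 the largest eigenvalue has already been used, and in Case 2 we have $\dim\mathcal V\le n-1$.

Choose the shorter sequence $x^1,\dots,x^N=x^*$. All its points lie in $\mathcal L\cap\mathcal V$. Keeping $x^N$ fixed, apply Lemma 4.6 backwards to $x^{N-1},\dots,x^1$. This gives arbitrarily small perturbations for which all steps after the first are strict. For small enough perturbations, the first step remains strict and every step remains efficient.

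It remains to check strict feasibility. For $i\notin\mathcal A$, it follows from (AS.2) and continuity. If $x_i^*=l_i$, then $g_i>0$ at all the perturbed points, and strictness gives $x_i^0>x_i^1>\dots>x_i^N=l_i$. Active upper bounds are treated in the same way. ∎

Let $N_\beta(n,\kappa)$ be the largest length of a shortest affine scaling path. The maximum is taken over all problems (1) with $n$ variables and condition number at most $\kappa$, and over all starting points satisfying (AS.1) and (AS.2). Combining the two bounds gives our main result.

**Theorem 4.2** *For every $\beta\in(0,1)$ there is a constant $C$ such that, for all $n\ge1$ and $\kappa\ge2$,*

$$\tfrac1{48}\min\{n,\log_2\kappa\}\le N_\beta(n,\kappa)\le\min\{n,C\log_2\kappa\}.$$

*For each $n$, we have $N_\beta(n,\kappa)=n$ when $\kappa$ is sufficiently large.*

*Proof* The upper bound is Theorem 4.1. For the lower bound, let $m=\min\{n,\lfloor(\log_2\kappa)/12\rfloor\}$. It suffices to prove $N_\beta(n,\kappa)\ge(m+1)/4$. This is clear if $m\le1$.

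For $m\ge2$, take problem (4) in dimension $m$, with $\rho=1/8$. Append $n-m$ variables $w$ with objective $\frac12\lambda\|w\|^2$, where $\lambda$ is an eigenvalue of $H$. By Lemma 3.1, the condition number is at most $\kappa$.

Choose a starting point with no zero gradient component, with $\|x^0\|_H\le1$ and with $\frac12\lambda\|w^0\|^2\le1$. Choose a box whose interior contains the unconstrained level set. Then (AS.1) and (AS.2) hold. The first $m$ coordinates of any affine scaling path satisfy the hypotheses of Theorem 3.1. Since $8\cdot3^{-m}<1$, the length of the path is an integer greater than $m/4$, as required.

The last assertion follows in the same way from Theorem 3.1(b), without extra variables. ∎

## 5. Conclusion

One well-chosen scaled gradient step solves the linear program that motivated the scaling of Wang and Yuan. For strictly convex quadratic programs satisfying (AS.1) and (AS.2), the corresponding worst-case number of descent steps is $\Theta(\min\{n,\log\kappa\})$.

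Both the descent requirement and the assumption on the active set matter. Without bounds or any restriction on function values, Lemma 4.4 with $E=R=\emptyset$ reaches the solution in two sign consistent steps. Without (AS.2), Theorem 3.2 rules out any bound in terms of $\kappa$ alone.

The scalings of Section 4 use full knowledge of the problem, and the constant $C$ is large. They establish that the lower bound has the right order, but they do not give a practical algorithm. We have not determined the worst-case number of steps when (AS.2) fails.
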